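\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Acc}{\epsilon^{\texttt{Acc}}}
\newcommand{\EO}{\epsilon^{\texttt{EO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}

\title{Beyond the Nearest Source: Sharp Bounds for\\ Fairness and Accuracy under Domain Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that is accurate and fair in its training domains may lose both properties in a new one. Pham, Zhang and Zhang (2023) bounded this loss by two terms: the lack of invariance of the learned representation, and the Jensen--Shannon distance from the target to the nearest source. The second term remains in full even under exact invariance. We show that when domains are sampled from a common population, invariance shrinks this term too. On all but a $\beta$ fraction of targets it is multiplied by $O(\sqrt{\alpha\log(e/\beta)/\beta})$, where $\alpha$ is the best accuracy with which the source domain of one example can be guessed. The bound is uniform over all representations, classifiers and bounded losses. The factor tends to zero as the number $N$ of sources grows, it is optimal up to a universal constant, and the same holds for equalized odds. For an $s$-dimensional family of domains, the nearest-source rate $N^{-1/s}$ improves to $N^{-1/2-1/s}$ if $s<2$, to $N^{-1}\log N$ if $s=2$, and to $N^{-2/s}$ if $s>2$. No learning algorithm can improve on these rates.
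\end{abstract}

\section{Introduction}
Clinical prediction models are built from the records of some hospitals and then used in others. Patients and equipment vary between sites, so the error rate and the disparity between social groups measured in training need not persist. \emph{Domain generalization} asks what can be guaranteed in a \emph{target} domain from which no data are available, given several \emph{source} domains.

\citet{pham} gave the first such guarantees covering both accuracy and fairness. Their main theorem concerns a classifier $\widehat f$ built on a representation $Z$, under a loss bounded by $C$:
\begin{equation}\label{eq:old}
\Acc_{D^T}(\widehat f)\le \frac1N\sum_{i=1}^N\Acc_{D_i^S}(\widehat f)
+\sqrt2C\min_{i}d_{JS}\big(P^{X,Y}_{D^T},P^{X,Y}_{D^S_i}\big)
+\sqrt2C\max_{i,j}d_{JS}\big(P^{Z,Y}_{D^S_i},P^{Z,Y}_{D^S_j}\big).
\end{equation}
Training acts on the first and last terms. The middle term is measured in input space and is treated as a fixed cost. Other bounds change the discrepancy or compare the target with a mixture of sources \citep{albuquerque,deng,lian}, but they also charge the source--target distance at a rate that does not decrease with $N$. Appendix~\ref{app:related} compares these and other results with ours.

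In this paper, we determine how much of that cost an invariant model pays. If an adversary picks the target and the model together, the middle term of Eq.~\eqref{eq:old} can be attained up to a constant. However, a single model cannot attain it on many targets at once, unless individual examples reveal the domain they came from. We quantify this in the standard setting where domains are drawn from a population \citep{blanchard,dhs}. Our contributions are the following.
\begin{itemize}[leftmargin=*,itemsep=0em]
\item We prove an upper bound on the target error that is never larger than Eq.~\eqref{eq:old}, and in which the nearest-source distance is multiplied by a vanishing factor (Thm.~\ref{thm:acc}). The factor depends only on the sources, and the model class is unrestricted.
\item We prove a matching lower bound, including the logarithm (Thm.~\ref{thm:lower}), and extend both bounds to equalized odds (Thm.~\ref{thm:fair}).
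\item For an arbitrary fixed target, with no sampling assumption, we give the best possible bound in terms of the spread of the source errors (Thm.~\ref{thm:fixed}).
\item We find the minimax rate for competing with the best invariant model on families of domains of any given dimension. Penalizing the lack of invariance attains it (Thm.~\ref{thm:minimax}).
\end{itemize}

\section{Problem Formulation}
\textbf{Notations.} We mostly keep the notation of \citet{pham}. A domain $D$ is a law $P_D$ of features $X$ in a standard Borel space $\mathcal X$, a sensitive attribute $A$, and a label $Y$ in a finite set $\mathcal Y$. Superscripts denote marginal and conditional laws. All domains have densities with respect to one $\sigma$-finite measure, and $\ip{\phi}{p}=\int\phi p$. A \emph{model} $\widehat f=\widehat h\circ g$ consists of a possibly randomized map $g$ from $X$ to a representation $Z$, and a map $\widehat h$ from $Z$ to probability vectors on $\mathcal Y$. Only measurability is required of them. Logarithms are natural.

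\textbf{Error metric.} For a loss $\mathcal L$ with values in $[0,C]$, let $\Acc_D(\widehat f)=\E_D[\mathcal L(\widehat h(Z),Y)]$. The 0-1 loss is $\mathcal L(q,y)=1-q_y$. The mean and the \emph{spread} of the errors on the sources $D_1^S,\dots,D_N^S$ are
\[
\bar\epsilon(\widehat f)=\frac1N\sum_i\Acc_{D^S_i}(\widehat f),\qquad
\omega(\widehat f)=\max_{i,j}\big|\Acc_{D^S_i}(\widehat f)-\Acc_{D^S_j}(\widehat f)\big|.
\]

\textbf{Unfairness metric.} For fairness, $Y$ and $A$ are binary, and each \emph{cell} $c=(y,a)$ has positive probability in every domain. Let $Q_D^{c}$ be the law of the score $\widehat h(Z)_1$ in cell $c$. The violation of equalized odds is $\EO_D(\widehat f)=\sum_y\mathcal D(Q_D^{y,0},Q_D^{y,1})$, where $\mathcal D$ is either the distance between the means or the earth mover's distance $W_1$.

\textbf{Problem setup.} A \emph{population} is a Borel probability measure $\mu$ on densities, with the $L^1$ topology. Except in Thm.~\ref{thm:fixed}, the $N\ge2$ sources are independent draws from $\mu$, and fractions of targets are measured by $\mu$. As in Eq.~\eqref{eq:old}, we work with the source distributions themselves rather than with finite samples from them.

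\section{Theoretical Results}
All proofs are in Appendix~\ref{app:proofs}. We begin with the quantities that enter the bounds.

\textbf{Discrepancy measure.} The Jensen--Shannon (JS) distance is the metric \citep{endres} given by $d_{JS}(P,Q)^2=\frac12\mathcal D_{KL}(P\|\frac{P+Q}2)+\frac12\mathcal D_{KL}(Q\|\frac{P+Q}2)\le\log 2$. We abbreviate the two discrepancies in Eq.~\eqref{eq:old} as
\[
d(D^T)=\min_i d_{JS}\big(P^{X,Y}_{D^T},P^{X,Y}_{D^S_i}\big),\qquad
\delta(g)=\max_{i,j}d_{JS}\big(P^{Z,Y}_{D^S_i},P^{Z,Y}_{D^S_j}\big).
\]

\textbf{Discriminator accuracy.} Let $p_i$ be the density of $P^{X,Y}_{D_i^S}$, and put
\[
\alpha=\frac1N\int\max_{i\in[N]}p_i\ \in[1/N,1].
\]
Draw one example from a uniformly chosen source. Then $\alpha$ is the probability that the best discriminator identifies that source. It does not depend on the model or on the target.

\begin{theorem}[Upper bound: accuracy]\label{thm:acc}
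Let $\mu$ be any population, let $\eta\in(0,1)$, and set
\[
\kappa_\beta=36\sqrt{\Big(\alpha+\frac{\log(8/\eta)}N\Big)\frac{\log(e/\beta)}{\beta}} .
\]
With probability at least $1-\eta$ over the sources, the following holds simultaneously for all models $\widehat f$, all losses with values in $[0,C]$ and all $\beta\in(0,1]$. On at least a $1-\beta$ fraction of targets,
\begin{equation}\label{eq:new}
\big|\Acc_{D^T}(\widehat f)-\underbrace{\bar\epsilon(\widehat f)}_{\textbf{term (i)}}\big|\le
\underbrace{\min\Big\{\sqrt2C\,d(D^T),\ \ \omega(\widehat f)+\kappa_\beta\sqrt2C\,d(D^T)\Big\}}_{\textbf{term (ii)}}
+\underbrace{\omega(\widehat f)}_{\textbf{term (iii)}} .
\end{equation}
For all sources and all targets, Eq.~\eqref{eq:new} holds with the first entry of the minimum, and $\omega(\widehat f)\le\sqrt2C\delta(g)$.
\end{theorem}

Each of the three terms is at most its counterpart in Eq.~\eqref{eq:old}. For an invariant representation, Eq.~\eqref{eq:old} allows the error to rise by $\sqrt2Cd(D^T)$, and Eq.~\eqref{eq:new} multiplies this by $\kappa_\beta$. The exceptional targets may depend on the model. Since the event of probability $1-\eta$ does not, the model may be fitted to the sources in any way.

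Invariance also has a different role in the two bounds. Eq.~\eqref{eq:old} stays true if its first and last terms are replaced by the largest source error. The improved bound becomes false if $\bar\epsilon+2\omega$ is replaced in this way (Prop.~\ref{prop:needed}).

To obtain rates, say that $\mu$ has \emph{dimension} $(s,M)$ if $P_D^{X,Y}$ lies almost surely in a set that contains, for each $\varepsilon\in(0,1]$, an $\varepsilon$-net in $d_{JS}$ of size at most $M\varepsilon^{-s}$. No smoothness is assumed. Define
\[
R_s(N)=\begin{cases}N^{-1/2-1/s},&0<s<2,\\ N^{-1}\log N,&s=2,\\ N^{-2/s},&s>2.\end{cases}
\]

\begin{corollary}\label{cor:rates}
Fix $\eta,\beta\in(0,1)$.
\begin{enumerate}[leftmargin=*,itemsep=0em]
\item For any fixed population, $\kappa_\beta\to0$ in probability as $N\to\infty$.
\item Let $\mu$ have dimension $(s,M)$. There is $c_0=c_0(s,M,\eta,\beta)$ such that, with probability at least $1-\eta$, every model satisfies
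$|\Acc_{D^T}(\widehat f)-\bar\epsilon(\widehat f)|\le2\omega(\widehat f)+c_0CR_s(N)$
on at least a $1-\beta$ fraction of targets.
\end{enumerate}
\end{corollary}

On this class the middle term of Eq.~\eqref{eq:old} can have order $N^{-1/s}$ (Appendix~\ref{app:related}), so for $s>2$ the exponent doubles. The next result shows that $\kappa_\beta$ has the right dependence on $\alpha$ and $\beta$, at every scale of $d(D^T)$.

\begin{theorem}[Lower bound: accuracy]\label{thm:lower}
Let $\tau\in(0,1]$, $0<\beta\le1/36$ and $2/N\le\rho\le\beta/\log(1/\beta)$. There is a population for which $\alpha\le\rho$ always, and for which the following holds with probability at least $4/5$. Some model with $\delta(g)=0$ satisfies, under the 0-1 loss and on at least a $\beta$ fraction of targets,
\[
\tau/2\le d(D^T)\le\tau\qquad\text{and}\qquad
\Acc_{D^T}(\widehat f)\ge\bar\epsilon(\widehat f)+\frac1{27}\sqrt{\frac{\rho\log(1/\beta)}\beta}\;d(D^T).
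\]
\end{theorem}

The upper limit on $\rho$ says only that the square root is at most $1$.

We turn to fairness. For each cell $c$, define $d_c(D^T)$, $\delta_c(g)$ and $\alpha_c$ as above, using $P^{X|c}$ and $P^{Z|c}$ in place of $P^{X,Y}$ and $P^{Z,Y}$.

\begin{theorem}[Upper and lower bound: fairness]\label{thm:fair}
Let $\kappa'_\beta=250\sqrt{(\max_c\alpha_c+\log(32/\eta)/N)\log(4e/\beta)/\beta}$. For any population, with probability at least $1-\eta$, every model and every $\beta\in(0,1]$ satisfy
\[
\EO_{D^T}(\widehat f)\le\frac1N\sum_i\EO_{D^S_i}(\widehat f)
+\sqrt2\sum_c\min\big\{d_c(D^T),\ \delta_c(g)+\kappa'_\beta d_c(D^T)\big\}+\sqrt2\sum_c\delta_c(g)
\]
on at least a $1-\beta$ fraction of targets.

Conversely, for $\tau,\beta,\rho$ as in Thm.~\ref{thm:lower}, there is a population with $\max_c\alpha_c\le\rho$ and the following property. With probability at least $4/5$, some model has $\delta_c(g)=0$ for all $c$ and no unfairness on any source, while on at least a $\beta$ fraction of targets $\sum_cd_c(D^T)\in[\tau,2\tau]$ and
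$\EO_{D^T}(\widehat f)\ge\frac1{27}\sqrt{\rho\log(1/\beta)/\beta}\,\sum_cd_c(D^T)$.
\end{theorem}

Thm.~3 of \citet{pham} treats the distance between means and contains the term $\sqrt2\min_i\sum_cd_{JS}(P_{D^T}^{X|c},P_{D_i^S}^{X|c})$, which is at least $\sqrt2\sum_cd_c(D^T)$. Thm.~\ref{thm:fair} gains the factor $\kappa'_\beta$ on this term, and loses at most a constant factor on the invariance term.

Finally, we drop the sampling assumption. A standard duality argument then gives an exact answer. Write $\mathrm{TV}$ for half the $L^1$ distance.

\begin{theorem}[Arbitrary target and condition for perfect transfer]\label{thm:fixed}
Fix any sources, any target and $\xi\ge0$. Over all models and all losses with values in $[0,C]$,
\[
\sup_{\omega(\widehat f)\le\xi}\big(\Acc_{D^T}(\widehat f)-\bar\epsilon(\widehat f)\big)
=\inf_{\pi\in\mathbb R^N,\ \sum_i\pi_i=1}\Big\{C\,\mathrm{TV}\Big(P^{X,Y}_{D^T},\sum_i\pi_iP^{X,Y}_{D_i^S}\Big)+\frac\xi2\sum_i\Big|\pi_i-\frac1N\Big|\Big\}.
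\]
In particular, equal source errors always transfer exactly if and only if $P^{X,Y}_{D^T}$ is in the affine hull of the source laws.
\end{theorem}

Taking $\pi$ to be a coordinate vector recovers Eq.~\eqref{eq:old}. Even the optimal $\pi$ can leave a cost of order $Cd(D^T)$ when $\xi=0$ and $\alpha\le2/N$ (Appendix~\ref{app:related}). The exceptional targets in Thm.~\ref{thm:acc} must therefore be allowed to depend on the model.

\section{Proposed Algorithm}
Eq.~\eqref{eq:new} suggests solving, over all models and to within a tolerance $\gamma>0$, either
\begin{equation}\label{eq:obj}
\min_{g,\widehat h}\ \bar\epsilon(\widehat f)+2\sqrt2C\,\delta(g)
\qquad\text{or}\qquad
\min_{g,\widehat h}\ \bar\epsilon(\widehat f)+2\,\omega(\widehat f).
\end{equation}
Both penalties are of familiar types: representation alignment \citep{pham} and risk equalization \citep{krueger}. We show that they are rate optimal with no further regularization. Call a model $f^*$ \emph{fully invariant} if its law $P_D^{Z,Y}$ is the same for $\mu$-almost all $D$, and let $\epsilon(f^*)$ be its common error.

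\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $s>0$.
\begin{enumerate}[leftmargin=*,itemsep=0em]
\item Let $\mu$ have dimension $(s,M)$ and let $f^*$ be fully invariant. With probability at least $1-\eta$, any solution $\widehat f$ of Eq.~\eqref{eq:obj} satisfies $\Acc_{D^T}(\widehat f)\le\epsilon(f^*)+\gamma+c_0CR_s(N)$ on at least a $1-\beta$ fraction of targets.
\item Take any $N\ge2$ and any, possibly randomized, algorithm that maps $N$ source distributions to a model $\widehat f$. Under the 0-1 loss, there are a population of dimension $(s,100)$ and a fully invariant $f^*$ such that, with probability at least $1/7$, $\Acc_{D^T}(\widehat f)\ge\epsilon(f^*)+R_s(N)/96$ on at least $1/8$ of the targets.
\end{enumerate}
\end{theorem}

\begin{remark}[Scope of the results]
Eq.~\eqref{eq:obj} does not use $s$, so one rule is optimal in all three regimes. We make no claim about its computational cost. Our constants are not optimized, and $\kappa_\beta<1$ requires many overlapping sources. With only a few sources, the improvement over Eq.~\eqref{eq:old} is the one given by Thm.~\ref{thm:fixed}.
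\end{remark}

\section{Conclusion}
Invariance across sampled sources reduces the cost of the distance from a typical target to those sources. For both error and equalized odds, the reduction is governed by the square root of the accuracy of a domain discriminator in input space. This dependence is sharp, and it yields the minimax rates for finite-dimensional families of domains.

\appendix
\section{Related Works}\label{app:related}
\textbf{Bounds for a fixed target:} \citet{shui} bounded the target error through the JS divergence in domain adaptation. For several sources, \citet{albuquerque} used the $\mathcal H$-divergence to their convex hull, and \citet{krueger} motivated risk equalization through affine combinations of sources. Thm.~\ref{thm:fixed} is a quantitative form of the latter idea. The closest successor to \citet{pham} is \citet{lian}, who cover many classes and groups and measure invariance by mutual information. Their accuracy bound contains $C$ times the total variation distance from the target to the pooled sources.

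\textbf{Bounds for sampled domains:} \citet{deng} analyze the success of a domain discriminator in representation space. Their guarantee for unseen domains adds the full distance to a well-represented domain. \citet{gouk} and \citet{wang} bound the error averaged over targets, using the Rademacher complexity of a model class and a confidence term of order $N^{-1/2}$. Guarantees for most targets were studied by \citet{eastwood} and \citet{dhs}. The latter show that min-max empirical risk minimization exceeds a given error threshold on a fraction $O((k\log^2N+\log(1/\eta))/N)$ of targets, where $k$ is the domain shattering dimension at a fixed margin. \citet{dgh} reduce the number of labeled examples needed in that setting. In Thm.~\ref{thm:acc} the margin is proportional to each target's own distance from the sources. By Prop.~\ref{prop:needed}, controlling the largest source error does not give such a margin.

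\textbf{Comparison with existing bounds in the literature:} Take the population of Lemma~\ref{lem:blocks} with $B=1$, $\zeta=1$, $m=2N$ and all signs positive. At least half of its domains are unobserved. For such a target $(1,j)$, the event $\{x_j=y\}$ has probability $(1+\tau)/2$, whereas it has probability $1/2$ in every source. The target is thus at total variation distance at least $\tau/2$ from every affine combination of the sources, and $d(D^T)\in[\tau/2,\tau]$. For an invariant model, Eq.~\eqref{eq:old}, the bound of \citet{lian} and Thm.~\ref{thm:fixed} all allow the error to rise by at least $C\tau/2$. Since $\alpha\le2/N$, Thm.~\ref{thm:acc} gives $O(C\tau/\sqrt N)$ for fixed $\eta$ and $\beta$. For any $s$, the choice $\tau=N^{-1/s}$ gives a population of dimension $(s,2)$.

\textbf{Proof techniques:} We use the double sample of \citet{vc}, with a data-dependent radius in the spirit of \citet{shawe}. Lemma~\ref{lem:cover} is the perceptron covering argument of \citet{zhang}, and the inequalities in Lemma~\ref{lem:js} are classical \citep{topsoe}. The quantity $N\alpha$ is the sum of \citet{shtarkov}, which we estimate by standard chaining. Subtracting a nearby point to improve a Hilbert space rate, and the exponent $1/2+1/s$, are known from the study of convex hulls \citep{ball,makovoz}. What we add is an embedding of nearest-source differences into a Hilbert space weighted by the envelope of the sampled densities. In that space all models lie in one ball, whose radius is controlled by $\alpha$.

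\section{Additional Results \& Lemmas}
\subsection{The largest source error is not enough}
\begin{proposition}\label{prop:needed}
For each $N\ge2$ there are a population with $\alpha\le2/N$ and a rule for choosing $\widehat f$ from the sources such that, under the 0-1 loss, the targets with $d(D^T)>0$ and $\Acc_{D^T}(\widehat f)\ge\max_i\Acc_{D_i^S}(\widehat f)+d(D^T)/4$ form an expected fraction of at least $1/16$.
\end{proposition}

\subsection{Lemmas for proving the upper bounds}
\begin{lemma}\label{lem:js}
For densities $p,q$, let $\Delta=\int(p-q)^2/(p+q)$ and $d=d_{JS}(p,q)$. Then
\[
\Delta/4\le d^2\le\Delta/2,\qquad d\le\|\sqrt p-\sqrt q\|_2\le2d,
\]
and $|\ip\phi{p-q}|\le\mathrm{TV}(p,q)\le\sqrt2d$ for every $\phi$ with values in $[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $e_1,\dots,e_{2n}$ lie in the unit ball of a Hilbert space, and let $W,\gamma>0$ satisfy $K:=W/\gamma^2\le n$. There is a set $\Theta$ of size at most $(5en/K)^K$ such that, for each $\theta$ with $\|\theta\|^2\le W$, some $\theta'\in\Theta$ has $\max_k|\ip{\theta-\theta'}{e_k}|\le\gamma$.
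\end{lemma}

\begin{lemma}\label{lem:key}
Let $p_1,\dots,p_N$ be independent densities with law $\mu$. Put $V=\int\max_ip_i$, $L=\log(8/\eta)$ and
\[
t(\beta)=36\sqrt{\frac{(V+L)\log(e/\beta)}{\beta N}} .
\]
For a density $p$, let $i(p)$ be the smallest index minimizing $d_{JS}(p,p_i)$. For measurable $\phi$ with values in $[0,1]$, let $\omega_\phi=\max_{i,j}|\ip\phi{p_i-p_j}|$ and, with $0/0=0$,
\[
\kappa_\phi(p)=\frac{\big(|\ip\phi{p-p_{i(p)}}|-\omega_\phi\big)_+}{\sqrt2\,d_{JS}(p,p_{i(p)})}\in[0,1].
\]
With probability at least $1-\eta$, $\mu\{p:\kappa_\phi(p)>t(\beta)\}\le\beta$ for all such $\phi$ and all $\beta\in(0,1]$.
\end{lemma}

\subsection{Lemma for proving the lower bounds}
Here labels are written as $\pm1$. Fix integers $B,m\ge1$, a number $\tau\in(0,1]$, and signs $\sigma_{v,j}$ for $v\in[B]$, $j\in[m]$. Fix also probability vectors $b_v$ on $[B]\cup\{\star\}$ with a common value $b_v(v)=\zeta$. The features are $(u,x)\in([B]\cup\{\star\})\times\{\pm1\}^m$. Domain $(v,j)$, which belongs to \emph{block} $v$, has density
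\begin{equation}\label{eq:block}
p_{v,j}(u,x,y)=b_v(u)\big(1+\tau\sigma_{v,j}x_jy\,\one\{u=v\}\big)
\end{equation}
with respect to counting measure in $u$ and the uniform law in $(x,y)$. The population is uniform on these $Bm$ domains. We write $\E_x$ for the mean over uniform $x$, and set $\sign(0)=0$.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}[leftmargin=*,itemsep=0em]
\item Let $Z\in\{\pm1\}$ be drawn from the features with mean $F(u,x)$. In domain $(v,j)$, $Y$ is uniform, $\E[ZY]=\tau\zeta\sigma_{v,j}\E_x[x_jF(v,x)]$, and predicting $Z$ has 0-1 error $(1-\E[ZY])/2$. If $F$ is odd in $x$, then $Z$ is uniform and $\E[ZY]$ determines the law of $(Z,Y)$.
\item If $E\subseteq[m]$ has size $k\ge1$, then $\E_x[x_j\sign(\sum_{i\in E}x_i)]=\chi_k\one\{j\in E\}$, where $\chi_k\ge1/\sqrt{3k}$ depends only on $k$ and $\chi_1=1$.
\item If $\zeta=1$, distinct domains of one block are at JS distance in $[\tau/2,\tau]$, different blocks have disjoint supports, and $\alpha\le2B/N$.
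\end{enumerate}
\end{lemma}

\section{Proofs}\label{app:proofs}
\subsection{Proofs of Theorems}
\paragraph{Proof of Theorem \ref{thm:acc}.}
Put $\phi(x,y)=C^{-1}\E[\mathcal L(\widehat h(Z),y)\mid X=x]\in[0,1]$. A domain in which $(X,Y)$ has density $p$ has error $C\ip\phi p$, so $\omega(\widehat f)=C\omega_\phi$. Lemma~\ref{lem:js}, applied to the laws of $(Z,Y)$, gives $\omega(\widehat f)\le\sqrt2C\delta(g)$. Each source error is within $\omega(\widehat f)$ of $\bar\epsilon(\widehat f)$. Hence a target with density $p$ satisfies
\[
|\Acc_{D^T}(\widehat f)-\bar\epsilon(\widehat f)|\le C|\ip\phi{p-p_{i(p)}}|+\omega(\widehat f).
\]
The first summand is always at most $\sqrt2Cd(D^T)$, by Lemma~\ref{lem:js}. By the definition of $\kappa_\phi$, it is also at most $\omega(\widehat f)+\kappa_\phi(p)\sqrt2Cd(D^T)$. Now apply Lemma~\ref{lem:key}, in which $V=N\alpha$ and $t(\beta)=\kappa_\beta$. \qed

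\paragraph{Proof of Corollary \ref{cor:rates}.}
(1) Let $\varepsilon>0$. As $L^1$ is separable, there are densities $q_1,\dots,q_n$ with $\E_{p\sim\mu}\min_k\|p-q_k\|_1\le\varepsilon$. Since $\int\max_ip_i\le n+\sum_i\min_k\|p_i-q_k\|_1$, we get $\E\alpha\le n/N+\varepsilon$. Thus $\E\alpha\to0$.

(2) Let $k_0$ be the least integer with $2^{k_0s}\ge N$. For $k\le k_0$, take a $2^{-k}$-net $\mathcal N_k$ of size at most $M2^{ks}$, with $\mathcal N_0$ a single point. Link each source to a point of $\mathcal N_{k_0}$ within distance $2^{-k_0}$. Link each point of $\mathcal N_k$ to a point of $\mathcal N_{k-1}$ within distance $2^{1-k}$. Expand $\sqrt{p_i}$ as a telescoping sum along these links. At each level, use $\|\max_l|f_l|\|_2^2\le\sum_l\|f_l\|_2^2$ and Lemma~\ref{lem:js}. This gives
\[
\sqrt{N\alpha}=\big\|\max_i\sqrt{p_i}\big\|_2\le1+4\sqrt M\sum_{k=1}^{k_0}2^{k(s/2-1)}+2^{1-k_0}\sqrt N .
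\]
The right side is $O(1)$ for $s<2$, $O(\log N)$ for $s=2$, and $O(N^{1/2-1/s})$ for $s>2$. In every case $\sqrt\alpha=O(N^{1/s}R_s(N))$. Since $\alpha\ge1/N$, the factor in Thm.~\ref{thm:acc} with parameters $\eta/2,\beta/2$ obeys the same bound.

Next let $\varepsilon=(4M/(\eta\beta N))^{1/s}$. If $\varepsilon\le1$, partition the population into at most $M\varepsilon^{-s}$ sets of diameter at most $2\varepsilon$. Because $z(1-z)^N\le1/N$ on $[0,1]$, the sets containing no source have expected total mass at most $M\varepsilon^{-s}/N=\eta\beta/4$. By Markov's inequality, with probability at least $1-\eta/2$ we have $d(D^T)\le2\varepsilon$ outside a $\beta/2$ fraction of targets. If $\varepsilon>1$ this is trivially true. Inserting both estimates in Eq.~\eqref{eq:new} proves the claim. \qed

\paragraph{Proof of Theorem \ref{thm:lower}.}
Let $\lambda=\log(1/\beta)$. Use Eq.~\eqref{eq:block} with $\zeta=1$, all signs positive, and
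\[
B=\lfloor\rho N/2\rfloor,\qquad m=\lceil4N/(B\lambda)\rceil,\qquad k=\lceil2\beta m\rceil .
\]
Then $\rho N/4\le B\le\rho N/2$, so $\alpha\le\rho$. Also $4N/(B\lambda)\ge8/(\rho\lambda)\ge8/\beta$. It follows that $\beta m\ge8$, that $m\le5N/(B\lambda)\le20/(\rho\lambda)$, and that $k\le3\beta m\le60\beta/(\rho\lambda)$.

Call a block \emph{good} if it contains a source and at least $k$ unobserved domains. A given domain is unobserved with probability $(1-\frac1{Bm})^N\ge e^{-2N/(Bm)}\ge\sqrt\beta\ge6\beta$. These events are pairwise negatively correlated. The number of unobserved domains in a block therefore has mean at least $6\beta m\ge\max\{2k,48\}$, and variance at most its mean. By Chebyshev's inequality, it is below $k$ with probability at most $1/12$. A block has no source with probability at most $e^{-N/B}\le e^{-2/\rho}\le e^{-72}$. So a block fails to be good with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ at least half of the blocks are good.

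In each good block $v$, select a set $E_v$ of $k$ unobserved indices. The selected domains have mass at least $k/(2m)\ge\beta$, and each has $d(D^T)\in[\tau/2,\tau]$. Let $F(v,x)=-\sign(\sum_{j\in E_v}x_j)$ on good blocks and $F=0$ elsewhere, and predict $Z$. By Lemma~\ref{lem:blocks}, $(Z,Y)$ is uniform in every source, so $\delta(g)=0$ and $\bar\epsilon=1/2$. On each selected domain the error is $1/2+\tau\chi_k/2$, where
\begin{equation}\label{eq:chi}
\frac{\chi_k}2\ge\frac1{2\sqrt{3k}}\ge\frac1{2\sqrt{180}}\sqrt{\frac{\rho\lambda}\beta}\ge\frac1{27}\sqrt{\frac{\rho\lambda}\beta}.
\end{equation}
As $\tau\ge d(D^T)$, the theorem follows. \qed

\paragraph{Proof of Theorem \ref{thm:fair}.}
Apply Lemma~\ref{lem:key}, with $\eta/4$, to the densities $p_D^c$ of $P_D^{X|c}$ in each cell, and assume all four conclusions. Fix a cell $c$, and let $t(\cdot)$ be its function from that lemma. For $z\in[0,1]$, put $\phi_z(x)=\Pr(\widehat h(Z)_1>z\mid X=x)$. Then $\omega_{\phi_z}\le\sqrt2\delta_c(g)$, and
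\[
W_1(Q_D^c,Q_{D'}^c)=\int_0^1|\ip{\phi_z}{p_D^c-p_{D'}^c}|\,dz .
\]
Let $\bar\kappa_c(D^T)=\int_0^1\kappa_{\phi_z}(p^c_{D^T})\,dz$. Passing through the nearest source in cell $c$ shows that, for every $i$,
\begin{equation}\label{eq:w1}
W_1(Q_{D^T}^c,Q_{D_i^S}^c)\le\sqrt2\min\{d_c(D^T),\ \delta_c(g)+\bar\kappa_c(D^T)d_c(D^T)\}+\sqrt2\delta_c(g).
\end{equation}

By Lemma~\ref{lem:key}, the decreasing rearrangement of each $\kappa_{\phi_z}$ is at most $t(\cdot)$. By Cauchy--Schwarz,
\[
\Big(\int_0^b\sqrt{\frac{\log(e/u)}u}\,du\Big)^2\le\int_0^b\frac{du}{\sqrt u}\int_0^b\frac{\log(e/u)}{\sqrt u}\,du=4b\big(\log(e/b)+2\big)\le12b\log(e/b).
\]
Hence, by Fubini's theorem, every set $E$ of targets with mass $b>0$ satisfies $\int_E\bar\kappa_c\,d\mu\le\int_0^bt(u)\,du\le2\sqrt3\,b\,t(b)$. Apply this to $E=\{\bar\kappa_c>2\sqrt3\,t(\beta/4)\}$. If its mass $b$ is positive, we obtain $t(\beta/4)<t(b)$, so $b<\beta/4$ because $t$ is decreasing. Moreover $2\sqrt3\,t(\beta/4)\le\kappa'_\beta$, since $144\sqrt3<250$. Outside a $\beta$ fraction of targets, therefore, $\bar\kappa_c\le\kappa'_\beta$ in all four cells.

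Both choices of $\mathcal D$ are pseudometrics bounded by $W_1$. Thus $\EO_{D^T}\le\EO_{D_i^S}+\sum_cW_1(Q_{D^T}^c,Q_{D_i^S}^c)$. Averaging over $i$ and using Eq.~\eqref{eq:w1} gives the upper bound.

For the converse, modify the population in the proof of Thm.~\ref{thm:lower} as follows. Let $A$ be a fair coin. Given $A=1$ use Eq.~\eqref{eq:block}, and given $A=0$ use it with $\tau$ replaced by $0$. In domain $(v,j)$, cell $(y,0)$ has density $\one\{u=v\}$ and cell $(y,1)$ has density $\one\{u=v\}(1+\tau x_jy)$. So $\alpha_c\le2B/N\le\rho$. Use the same model, with score $\one\{Z=1\}$. In every cell of every source, $Z$ is uniform. On a selected target, $d_{(y,0)}=0$, and $d_{(y,1)}\in[\tau/2,\tau]$ by the computation for Lemma~\ref{lem:blocks}(3). There the score is Bernoulli, with mean $1/2$ in cell $(y,0)$ and $(1-y\tau\chi_k)/2$ in cell $(y,1)$. For either $\mathcal D$, this gives $\EO_{D^T}=\tau\chi_k\ge(\chi_k/2)\sum_cd_c(D^T)$. Eq.~\eqref{eq:chi} completes the proof. \qed

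\paragraph{Proof of Theorem \ref{thm:fixed}.}
By scaling, let $C=1$. Each model and loss defines a function $\phi:\mathcal X\times\mathcal Y\to[0,1]$, as in the proof of Thm.~\ref{thm:acc}. Every such $\phi$ arises: let $Z\in\{0,1\}^{\mathcal Y}$ have bits with means $\phi(X,y)$, let $\widehat h$ be injective, and set $\mathcal L(\widehat h(z),y)=z_y$. With $p$ the target density, define
\[
G(\phi,\pi)=\Big\langle\phi,\,p-\sum_i\pi_ip_i\Big\rangle+\frac\xi2\sum_i\Big|\pi_i-\frac1N\Big| .
\]
Since $p-\sum_i\pi_ip_i$ integrates to zero, $\sup_\phi G$ is the expression in braces in the theorem. Next, the maximum of $\sum_iz_i\ip\phi{p_i}$ over $\sum_iz_i=0$ and $\|z\|_1\le2$ equals $\omega_\phi$. Hence $\inf_\pi G$ equals $\ip\phi{p-\frac1N\sum_ip_i}$ if $\omega_\phi\le\xi$, and $-\infty$ otherwise. The functions $\phi$ form a convex weak-$*$ compact subset of $L^\infty$, and $G$ is continuous and affine in $\phi$, and continuous and convex in $\pi$. The minimax theorem \citep{sion} gives $\sup_\phi\inf_\pi G=\inf_\pi\sup_\phi G$. For the last statement, take $\xi=0$, use the symmetry $\phi\mapsto1-\phi$, and note that the affine hull is closed. \qed

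\paragraph{Proof of Theorem \ref{thm:minimax}.}
(1) Almost surely both objectives equal $\epsilon(f^*)$ at $f^*$. As $\omega\le\sqrt2C\delta$, either solution has $\bar\epsilon(\widehat f)+2\omega(\widehat f)\le\epsilon(f^*)+\gamma$. Apply Corollary~\ref{cor:rates}.

(2) Use Eq.~\eqref{eq:block} with $Bm\ge2N$. Let $f^*$ predict $Z$, where $F(v,x)=\sign(\sum_j\sigma_{v,j}x_j)$ and $F(\star,x)=0$. By Lemma~\ref{lem:blocks}, $f^*$ is fully invariant and $\epsilon(f^*)=1/2-\Gamma$, with $\Gamma=\tau\zeta\chi_m/2$.

Draw the signs independently and uniformly. The sign of an unobserved domain is independent of the algorithm's output. By Lemma~\ref{lem:blocks}(1), applied to the predicted label, the error of that output on this domain is at least $1/2$ with probability at least $1/2$. At least half of the domains are unobserved. So the domains with error at least $1/2$ have expected mass at least $1/4$, and this remains true for some fixed signs. For those signs, the mass is at least $1/8$ with probability at least $1/7$. It remains to choose parameters that give dimension $(s,100)$ and $\Gamma\ge R_s(N)/96$, whatever the signs.

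\emph{Case $s<2$.} Take $B=1$, $m=2N$, $\zeta=1$ and $\tau=N^{-1/s}$. Then $\Gamma\ge R_s(N)/(2\sqrt6)$. The population has $2N$ points and diameter at most $N^{-1/s}$. One point is an $\varepsilon$-net if $\varepsilon\ge N^{-1/s}$, and otherwise $2N\le2\varepsilon^{-s}$.

\emph{Case $s>2$.} Take $B=2N$, $m=1$, $\tau=1$, $\zeta=N^{-2/s}$ and $b_v(\star)=1-\zeta$. Then $\Gamma=R_s(N)/2$. Two distinct domains have $\Delta=2\zeta$. By Lemma~\ref{lem:js} the diameter is again at most $N^{-1/s}$, and the same nets work.

\emph{Case $s=2$.} Take $m=1$ and $B=2^H$ with $2N\le B<4N$. Identify $[B]$ with $\{0,1\}^H$, and let $\ell(u,v)$ be the length of the longest common prefix of $u$ and $v$. Set $b_v(\star)=0$ and
\[
b_v(u)=\frac{(1+\ell(u,v))^2}\Lambda,\qquad\Lambda=\sum_{u\in[B]}(1+\ell(u,v))^2,\qquad\tau=\frac1{H+1}.
\]
The number $\Lambda$ does not depend on $v$. At most $B2^{-i}$ strings $u$ have $\ell(u,v)=i$, so $B\le\Lambda\le B\sum_{i\ge0}(1+i)^22^{-i}=12B$. Hence $\zeta=(H+1)^2/\Lambda$ and $\Gamma=(H+1)/(2\Lambda)\ge\log N/(96N)$.

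To bound the dimension, first note that $\|\sqrt{p_{v,1}}-\sqrt{b_v}\|_2^2\le\zeta\tau^2\le2^{-H}$. For $k\le H$, the function $u\mapsto(1+\min\{\ell(u,v),k\})/\sqrt\Lambda$ on $[B]$ depends only on the first $k$ bits of $v$. Its squared distance from $\sqrt{b_v}$ is at most $\sum_{i\ge1}i^22^{-k-i}=6\cdot2^{-k}$. By Lemma~\ref{lem:js}, domains that share their first $k$ bits are within JS distance $2(1+\sqrt6)2^{-k/2}\le7\cdot2^{-k/2}$. Given $\varepsilon$, let $k$ be the least integer with $7\cdot2^{-k/2}\le\varepsilon$. One domain for each prefix of length $\min\{k,H\}$ forms an $\varepsilon$-net, of size at most $2^k\le98\varepsilon^{-2}$. \qed

\paragraph{Proof of Proposition \ref{prop:needed}.}
Let $\tau=1/\sqrt{12N}$, with features $(x_0,\dots,x_N)\in\{\pm1\}^{N+1}$. For $j\in[N]$ and $b\in\{0,1\}$, give domain $(j,b)$ the density $1+y(x_j/2+b\tau x_0)$ with respect to the uniform law. Let $\mu$ be uniform on these domains. All densities are at most $2$, so $\alpha\le2/N$.

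Let $E$ be the set of $j$ such that $(j,0)$ is a source and $(j,1)$ is not. If $E$ is empty, output any model. Otherwise predict a label with mean
\[
F(x)=-\frac{x_0}2-\frac\tau{\chi_{|E|}}\sign\Big(\sum_{j\in E}x_j\Big),
\]
which lies in $[-1,1]$ by Lemma~\ref{lem:blocks}(2). The error on $(j,b)$ is $\frac12+\frac\tau4(b+\one\{j\in E\})$. It is at most $\frac12+\frac\tau4$ on every source, and equals $\frac12+\frac\tau2$ on the targets $(j,1)$ with $j\in E$. Between $(j,1)$ and $(j,0)$ we have $\Delta\le\tau^2/(1-\tau)\le2\tau^2$, so these targets have $0<d(D^T)\le\tau$. Their expected mass is $\frac12[(1-\frac1{2N})^N-(1-\frac1N)^N]\ge\frac12(\frac12-\frac1e)>\frac1{16}$. \qed

\subsection{Proofs of Lemmas}
\paragraph{Proof of Lemma \ref{lem:js}.}
We have $d^2=\int\frac{p+q}2\,\psi\big(\frac{p-q}{p+q}\big)$, where
\[
\psi(z)=\frac{(1+z)\log(1+z)+(1-z)\log(1-z)}2=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}\in\Big[\frac{z^2}2,z^2\Big].
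\]
This proves the first claim. The second follows because $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$ gives $\Delta/2\le\|\sqrt p-\sqrt q\|_2^2\le\Delta$. Finally, $|\ip\phi{p-q}|=|\ip{\phi-\frac12}{p-q}|\le\mathrm{TV}(p,q)$, and $\mathrm{TV}(p,q)\le\sqrt{\Delta/2}\le\sqrt2d$ by Cauchy--Schwarz. \qed

\paragraph{Proof of Lemma \ref{lem:cover}.}
Start from $\theta'=0$. While some $k$ has $|\ip{\theta-\theta'}{e_k}|>\gamma$, add $\pm\gamma e_k$ to $\theta'$, using the sign of this inner product. Each step lowers $\|\theta-\theta'\|^2$ by more than $\gamma^2$, so there are at most $l=\lfloor K\rfloor$ steps. The result is determined by a multiset of at most $l$ of the $4n$ signed vectors, and there are $\binom{4n+l}l$ such multisets. This number is $1$ if $l=0$, and at most $(5en/l)^l$ otherwise. In both cases it is at most $(5en/K)^K$, since $z\mapsto(5en/z)^z$ increases from $1$ on $(0,5n]$. \qed

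\paragraph{Proof of Lemma \ref{lem:key}.}
Lemma~\ref{lem:js} gives $\kappa_\phi\le1$. The events below that quantify over $\phi$ are projections of Borel sets, with $\phi$ ranging over a weak-$*$ compact metrizable set, so they are universally measurable.

Split $[N]$ into fixed sets $I$ and $J$ whose sizes differ by at most one, and let $n=|J|$. Let $q(p)$ be the density nearest to $p$ among $(p_i)_{i\in I}$, with ties resolved by the smallest index. Call $(\phi,\xi)$ \emph{admissible} if $|\ip\phi{p_j-q(p_j)}|\le\xi$ for all $j\in J$. For $r\in[n]$, put
\begin{gather*}
\lambda_r=\log(en/r)\ge1,\qquad t_r=\sqrt{128(V+L)\lambda_r/r},\\
F_r(\phi,\xi)=\big\{p:|\ip\phi{p-q(p)}|>\xi+\sqrt2\,t_r\,d_{JS}(p,q(p))\big\}.
\end{gather*}
Let $\mathcal E$ be the event that $\mu(F_r(\phi,\xi))\ge r/n$ for some $r$ and some admissible pair. Steps 1--4 show that $\Pr(\mathcal E)\le4e^{-L}$. By Lemma~\ref{lem:js}, $F_r$ is empty if $t_r\ge1$, so only $r>128L$ matters.

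\emph{Step 1: a second sample.} Draw $n$ further independent densities from $\mu$, called ghosts. Let $\mathcal E'$ be the event that, for some $r$ and some admissible pair, at least $r$ ghosts lie in $F_r(\phi,\xi)$. A binomial variable with integer mean $r$ has median $r$ \citep{kaas}. Hence $\mathcal E'$ has conditional probability at least $1/2$ given any sources in $\mathcal E$, and $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

Generate the sources in $J$ and the ghosts by drawing densities $u_1,\dots,u_{2n}$ in $n$ pairs, and letting independent fair coins decide which member of each pair is the source. Condition on $(p_i)_{i\in I}$ and on $u_1,\dots,u_{2n}$. Only the coins remain random.

\emph{Step 2: the envelope.} Let $w$ be the pointwise maximum of these $|I|+2n$ densities, and let $W=\max\{\int w,L\}$. Both are now fixed. Partition the underlying space according to the first density that attains the maximum. Assign to each density the integral of $w$ over its part, a number in $[0,1]$. Let $U$ be the sum of the numbers assigned to the $N$ sources. Then $U\le V$. Moreover, $U$ is a sum of independent variables in $[0,1]$, one for each pair and a constant one for each $i\in I$, and $\E U\ge\frac12\int w$. From $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$ we get
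\[
\E e^{-U}\le\exp\Big(-\frac{1-e^{-1}}2\int w\Big)\le\exp\Big(-\frac1{3.2}\int w\Big).
\]
By Markov's inequality, except with probability $e^{-L}$ we have $\int w\le3.2(U+L)$, and therefore $W\le3.2(V+L)$. In that case
\begin{equation}\label{eq:margin}
t_r\ge2\gamma_r\quad\text{for all }r,\qquad\text{where }\gamma_r=\sqrt{10W\lambda_r/r}.
\end{equation}

\emph{Step 3: a Hilbert space embedding.} Let $d_k=d_{JS}(u_k,q(u_k))$, and define in $L^2$
\[
e_k=\frac{u_k-q(u_k)}{\sqrt8\,d_k\sqrt w},\qquad\theta_\phi=(2\phi-1)\sqrt w,
\]
with $0/0=0$. Since $w\ge(u_k+q(u_k))/2$, Lemma~\ref{lem:js} gives $\|e_k\|_2\le1$. Also $\|\theta_\phi\|_2^2\le W$ for every $\phi$. As $u_k-q(u_k)$ integrates to zero,
\[
\ip\phi{u_k-q(u_k)}=\sqrt2\,d_k\ip{\theta_\phi}{e_k}.
\]
Apply Lemma~\ref{lem:cover} with $\gamma=\gamma_r$, so that $K=r/(10\lambda_r)\le n$. It yields a set $\Theta_r$, independent of the coins, with
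\[
\log|\Theta_r|\le\frac r{10\lambda_r}(\lambda_r+\log50+\log\lambda_r)\le\frac r{10}(1+\log50)\le0.492\,r .
\]
The middle inequality uses $\log\lambda_r\le(\lambda_r-1)\log50$.

\emph{Step 4: counting.} For $\theta'\in\Theta_r$, give index $k$ the score $\sqrt2d_k(|\ip{\theta'}{e_k}|-\gamma_r)$. Let $T(r,\theta')$ consist of the $r$ indices of highest score, with ties resolved by index. This set does not depend on the coins, so it consists only of ghosts with probability at most $2^{-r}$.

Suppose that Eq.~\eqref{eq:margin} holds and that $(r,\phi,\xi)$ witnesses $\mathcal E'$. Let $\theta'\in\Theta_r$ approximate $\theta_\phi$. Every source $u_k$ has score at most $\sqrt2d_k|\ip{\theta_\phi}{e_k}|\le\xi$. Every ghost $u_k\in F_r(\phi,\xi)$ has score at least
\[
\sqrt2d_k\big(|\ip{\theta_\phi}{e_k}|-2\gamma_r\big)>\xi+\sqrt2d_k(t_r-2\gamma_r)\ge\xi .
\]
There are at least $r$ such ghosts, so $T(r,\theta')$ consists only of ghosts. Since $L>2$, a union bound gives
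\[
\Pr(\mathcal E')\le e^{-L}+\sum_{r>128L}e^{0.492r}2^{-r}\le e^{-L}+\sum_{r>128L}e^{-r/5}\le e^{-L}+6e^{-25L}\le2e^{-L}.
\]

\emph{Step 5: using all the sources.} Repeat the argument with $I$ and $J$ exchanged. With probability at least $1-8e^{-L}=1-\eta$, neither version of $\mathcal E$ occurs. Assume this, and fix $\phi$ and $\beta$. We may suppose that $t(\beta)<1$, which implies $\beta N>1296$. In either version, let $r=\lfloor\beta n/2\rfloor$. Then $r\ge\beta N/4-5/4\ge\beta N/5$ and $n/r\le e/\beta$, so $\lambda_r\le2\log(e/\beta)$. Consequently
\[
t_r^2\le\frac{1280(V+L)\log(e/\beta)}{\beta N}\le t(\beta)^2 .
\]
The pair $(\phi,\omega_\phi)$ is admissible. If $\kappa_\phi(p)>t(\beta)$ and $i(p)\in I$, then $q(p)=p_{i(p)}$ and so $p\in F_r(\phi,\omega_\phi)$. Such $p$ have mass less than $r/n\le\beta/2$. The exchanged version bounds in the same way the mass of those with $i(p)\in J$. \qed

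\end{document}
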